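# Lossless KV Caching for Masked Diffusion Language Models: Tight Time Bounds and a Memory Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** A masked diffusion language model reveals $n$ tokens one at a time and reruns a bidirectional transformer after each one. The usual key-value (KV) cache does not apply, so generation takes cubic time, and the approximate caches in use can change the output. We give a cache that preserves it. Consider a constant-depth transformer whose number of heads, norms and Lipschitz constants are $n^{o(1)}$, with a vocabulary of size at most $n^{1+o(1)}$. With high probability, our decoder reproduces the sampler token for token, using $n^{2+o(1)}\Phi$ vector operations in expectation. Here $\Phi\in[1,n]$ measures how much the text reveals about the order in which it was written. It equals $1$ if the order is uniformly random and the model's conditionals come from one distribution. The whole generation then costs $n^{o(1)}$ forward passes. Under the 3-Orthogonal-Vectors hypothesis, the dependence on $\Phi$ is optimal at every polynomial scale, already for four layers. Three layers can always be decoded in $n^{2+o(1)}$ operations. The cache has one entry per pair of tokens, and shrinking it to $M$ entries adds $n^{3+o(1)}/\sqrt M$ operations.

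## 1 Introduction

Masked diffusion models [AJH+21, SAS+24] are a leading alternative to autoregressive language models, and they have been trained with billions of parameters [NZY+25]. Such a model starts from $n$ masked positions and fills them in. Each step of the basic sampler [ZCM+25] picks a random masked position, evaluates a transformer on the current text, and samples a token for that position.

The transformer is bidirectional, which makes this expensive. In a causal transformer, a new token leaves all earlier keys and values unchanged. With a KV cache, $n$ tokens then cost as much as one forward pass, or $O(n^2)$ vector operations. In a bidirectional transformer, a new token can change every key and value beyond the first layer. The sampler therefore runs $n$ forward passes and takes cubic time. This obstacle is well known [GPML26, SNS+26]. Existing caches either need a model trained with a causal block structure [AGC+25], or reuse stale keys and values without a guarantee on the generated text [WZX+25, MYFW25, LYZ+25].

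A cubic decoding cost also arises in tensor attention [SHT23, AS24]. There, Chen, Li, Liang, Shi, Song and Tian [CLL+25] compare a cache with one entry per token to a cache with one entry per *pair* of tokens, and propose spending quadratic memory to save decoding time. A similar trade-off appears for ordinary bidirectional attention in our answer to the following question:

> *Can a masked diffusion model be decoded, without changing its output, at about the cost of one forward pass?*

The answer depends on a quantity that we call the *order information* $\Phi$ (Definition 3.5). For a uniformly random order, $\Phi$ is at most one plus the mutual information between the final text and the order. Training aims to make the model's conditionals equal to those of the data distribution. A model that achieves this has $\Phi=1$, however strongly its tokens are correlated.

We prove the following for constant depth, $n^{o(1)}$ heads, norms and Lipschitz constants, and at most $n^{1+o(1)}$ vocabulary items.

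- A pair cache reproduces the sampler in $n^{2+o(1)}\Phi$ expected operations. It is correct for every such model and does not need to know $\Phi$. With memory $Mn^{o(1)}$, where $n\le M\le n^2$, the cost is $n^{o(1)}(n^2\Phi+n^3/\sqrt M)$ (Theorem 4.1 and Corollary 4.2).
- For every $\gamma\in[0,1]$, some four-layer models with $\Phi\le n^{\gamma+o(1)}$ need time $n^{2+\gamma-o(1)}$ under a standard hypothesis. This holds even for approximate sampling with unlimited memory (Theorem 4.3).
- With at most three layers, the factor $\Phi$ is unnecessary (Theorem 6.2).

The algorithm keeps all $n^2$ attention weights correct up to a constant factor, and it repairs them only when a hidden state has moved noticeably. The main step is to show that the expected number of such moves is $n^{o(1)}\Phi$ per state. The cached weights then serve as proposal distributions for a Monte Carlo estimate, which is refined until the next token is determined. For the lower bound, we make each diffusion step evaluate a tensor attention query.

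**Roadmap.** Section 2 discusses earlier work, and Section 3 defines the model and the order information. Section 4 states the main results. Section 5 gives the algorithm, and Section 6 treats shallow models. Section 7 concludes. Appendix A bounds the movement of hidden states, and Appendix B proves the lower bound.

## 2 Related Work

**Caches for diffusion language models.** Fast-dLLM [WZX+25], dKV-Cache [MYFW25] and dLLM-Cache [LYZ+25] refresh keys and values on a schedule or when they appear to have drifted. Our refresh rule is of the second kind. Recent analyses give local perturbation bounds, or prove stability from an assumed bound on the drift [STD+26, WSJ+26, LRKK26, HSS+26]. We know of no earlier cache for these models that provably preserves the output and lowers the exponent of the running time.

**Sampling with fewer model calls.** Unmasking several tokens at once is accurate when the data have small total correlation or dual total correlation [CCL26]. Both can be linear in $n$. Given exact conditionals, speculative methods sample any distribution in $\widetilde O(\sqrt n)$ parallel rounds [AGR24, ABC+26]. Even at one forward pass per round, this costs about $n^{5/2}$ operations. These methods treat the network as a black box, whereas we reuse its intermediate values.

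**Complexity of attention.** One forward pass needs nearly quadratic time under the Strong Exponential Time Hypothesis (SETH) [KWH23, AS23, SXYY26], and tensor attention needs nearly cubic time [AS24]. Updates to a single attention layer are studied in [BSZ24]. Our lower bound reads stored data through a sharply peaked softmax, as in [KWH23, HO25, CLL+25]. It applies this device to the column-wise Kronecker scores of [AS24, CLL+25].

**Techniques.** Hao, Angluin and Frank [HAF22] simulate hard attention by constant-depth circuits. We use their simulation after replacing softmax attention by an average of noisy hard attention heads. Such circuits have small average sensitivity [Bop97]. We need an exponential-moment version along a random order, and derive it from the criticality form of the switching lemma [Hås86, Ros19, HMS23]. Our estimator is a recursive multilevel Monte Carlo method [Gil08, EHJK21, SW23]. Refining an approximation only until a random choice is determined is a classical idea [Dev86].

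## 3 Preliminary

Section 3.1 fixes notation. Sections 3.2 and 3.3 define the network and the sampler. Section 3.4 introduces the order information, and Section 3.5 states two tools from complexity theory.

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$ and assume that $n$ is sufficiently large. The Euclidean norm is $\|\cdot\|$, the entrywise product is $\odot$, and $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. The vocabulary is $\Sigma$, with $|\Sigma|\ge2$, and the mask symbol is $\bot$.

The depth $L$ and a failure exponent $c\ge1$ are constants. Constants in $O(\cdot)$, and the degree and coefficients of $\mathrm{poly}(\cdot)$, may depend on them.

Entropy $\mathrm{Ent}$, mutual information $I$ and divergence $\mathrm{KL}$ use natural logarithms. We use two standard inequalities. For any distribution $\nu_W$ that depends only on $W$,
$$I(Y;Z\mid W)\le \mathbb E\,\mathrm{KL}\big(\mathrm{law}(Z\mid Y,W)\,\|\,\nu_W\big).\tag{1}$$
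For distributions $\nu,\mu$ and a function $f$ on a finite set, the Donsker–Varadhan inequality states that
$$\mathbb E_\nu f\le \mathrm{KL}(\nu\|\mu)+\ln\mathbb E_\mu e^f.\tag{2}$$

### 3.2 Bidirectional Transformers

**Definition 3.1 (Regular transformer).** A transformer with $L$ layers, $H$ heads and dimension $d$ acts on a text $x\in(\Sigma\cup\{\bot\})^n$ as follows. The initial states are $h_i^0=\mathsf E_i(x_i)\in\mathbb R^d$. Each head of layer $\ell\in[L]$ computes
$$s_{ij}=\langle \mathsf Q_i(h_i^{\ell-1}),\mathsf K_j(h_j^{\ell-1})\rangle,\qquad v_j=\mathsf V_j(h_j^{\ell-1}),\qquad o_i=\frac{\sum_{j\in[n]}e^{s_{ij}}v_j}{\sum_{j\in[n]}e^{s_{ij}}}.$$
If the heads output $o_{i,1},\dots,o_{i,H}$, then $h_i^\ell=\mathsf F_i(h_i^{\ell-1},o_{i,1},\dots,o_{i,H})$. The logits at position $i$ are $u_i=\mathsf U_i(h_i^L)\in\mathbb R^\Sigma$. The maps may differ between layers, heads and positions.

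For $\Lambda\ge1$, the transformer is *$\Lambda$-regular* if:

- the maps $\mathsf Q,\mathsf K,\mathsf V$ are $\Lambda$-Lipschitz and have outputs of norm at most $\Lambda$;
- the maps $\mathsf F$ are $\Lambda$-Lipschitz in each argument;
- the maps $\mathsf U$ are $\Lambda$-Lipschitz from $\ell_2$ to $\ell_\infty$.

We set $R:=H\Lambda\ln n$ and $\Gamma:=6H\Lambda^4$.

This covers pre-normalization transformers with residual connections, rotary embeddings and the usual activations. For these, $\Lambda$ is polynomial in $d$, the weight norms and the inverse of the normalization's stabilizing constant. Scores may be as large as $\Lambda^2$, so polylogarithmic $\Lambda$ already allows attention to concentrate on one token.

An *operation* is one of the following:

- an evaluation of $\mathsf E,\mathsf Q,\mathsf K,\mathsf V$ or $\mathsf F$, or of one coordinate of $\mathsf U$;
- a vector sum, scaling or inner product;
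- a real arithmetic step, including $\exp$, $\ln$, a comparison or a uniform random draw.

A memory cell holds one vector. A forward pass that returns one position's logits takes $O(Hn^2+|\Sigma|)$ operations.

**Lemma 3.2.** If every input state of a layer moves by at most $\delta$, then every score moves by at most $2\Lambda^2\delta$, and every output state moves by at most $\Gamma\delta$.

*Proof.* Queries, keys and values move by at most $\Lambda\delta$, which gives the bound on scores. The derivative of a softmax vector $p$ in a direction $z$ has entries $p_j(z_j-\langle p,z\rangle)$, so its $\ell_1$ norm is at most $2\|z\|_\infty$. Each head output therefore moves by at most $4\Lambda^3\delta+\Lambda\delta\le5\Lambda^3\delta$. The output state moves by at most $\Lambda\delta+5H\Lambda^4\delta\le\Gamma\delta$. ∎

### 3.3 Masked Diffusion Sampling

**Definition 3.3 (Sampler).** Start from $X^0=\bot^n$. At step $t\in[n]$, an *order rule* picks a masked position $\pi_t$, using the past and its own random coins. Draw a fresh vector $g_t\in\mathbb R^\Sigma$ of independent standard Gumbel variables. Obtain $X^t$ by writing
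$$\arg\max_{\sigma\in\Sigma}\big(u_{\pi_t}(X^{t-1})+g_t\big)_\sigma$$
at position $\pi_t$.

The *uniform order* picks $\pi_t$ uniformly among the masked positions. We do not charge for running the order rule. A *trajectory* is a pair $(X^n,\pi)$ of a text and a permutation, and it determines every $X^t$.

For a Gumbel vector $g$, the maximizer of $u+g$ has law $\mathrm{softmax}(u)$, so this is the usual sampler. Write $\mathrm{gap}(z)$ for the difference between the two largest entries of $z$.

**Lemma 3.4.** For every $u$ and every $\eta>0$, we have $\Pr[\mathrm{gap}(u+g)\le\eta]\le\eta$.

*Proof.* The symbol $\sigma$ wins by more than $\eta$ exactly when it still wins after $u_\sigma$ is lowered by $\eta$. This has probability at least $e^{-\eta}\mathrm{softmax}(u)_\sigma$. These events are disjoint, so their union has probability at least $e^{-\eta}\ge1-\eta$. ∎

### 3.4 Order Information

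**Definition 3.5 (Order information).** For a random trajectory and times $0\le s<t\le n$, let
$$\kappa(s,t):=\ln\big((t-s)!\big)-\mathrm{Ent}(\pi_{s+1},\dots,\pi_t\mid X^s,X^t).$$
The *order information* is
$$\Phi:=\min\sum_{k=1}^r\big(1+\kappa(t_{k-1},t_k)\big),$$
where the minimum is over all divisions $0=t_0<\dots<t_r=n$ of time into stages.

The texts $X^s$ and $X^t$ determine which positions were revealed between them. Hence $\kappa(s,t)$ is the expected divergence of the conditional law of their order from the uniform law.

**Lemma 3.6.** Every random trajectory has $1\le\Phi\le n$. For the sampler with the uniform order, we also have:

1. $\Phi\le1+I(X^n;\pi)$.
2. $\Phi\le r+\mathrm{KL}(P\|P_r)$. Here $P$ is the law of the trajectory. The law $P_r$ is obtained by fixing $r$ stages and drawing all tokens of a stage from the logits at the start of that stage.

*Proof.* We always have $\kappa\ge0$, and stages of length one have $\kappa=0$. For Part 1, use a single stage and $\mathrm{Ent}(\pi)=\ln n!$.

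For Part 2, let $B$ be the set of positions revealed in a stage $(s,t]$. Given $X^s$ and $B$, their order is uniform. Thus $\kappa(s,t)=I(\pi_{s+1},\dots,\pi_t;X^t\mid X^s,B)$. Apply (1), taking $\nu$ to be the law of $X^t$ when all tokens in $B$ are drawn from the logits at $X^s$. By the chain rule, the resulting divergences sum over the stages to $\mathrm{KL}(P\|P_r)$. ∎

If the model's conditionals are those of a distribution $\mu$, then $X^n$ has law $\mu$ for every fixed order. Part 1 then gives $\Phi=1$.

### 3.5 Tools from Complexity Theory

A *$p$-random restriction* treats each Boolean variable independently. It leaves the variable free with probability $p$, and otherwise sets it to a uniform bit. For $\lambda\ge1$, a Boolean function is *$\lambda$-critical* if, for all $p$ and all integers $k\ge1$, its $p$-random restriction has decision tree depth at least $k$ with probability at most $(p\lambda)^k$.

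**Lemma 3.7 (Theorem 1.1 of [HMS23]).** An AND-OR formula of depth $\Delta+1$ with at most $S$ leaves is $\lambda$-critical for $\lambda=O\big(32^\Delta(1+(\log S)/\Delta)^\Delta\big)$.

**Hypothesis 3.8 (3-Orthogonal Vectors).** The input consists of three lists of $n$ vectors in $\{0,1\}^D$, where $D=\lceil\log_2^2n\rceil$. The task is to decide whether $\langle\mathbf a\odot\mathbf b,\mathbf c\rangle=0$ for some choice of one vector from each list. For every $\epsilon>0$, no algorithm with error at most $1/3$ solves this in time $O(n^{3-\epsilon})$.

The hypothesis is to be read in the machine model of the decoder. For the word RAM, it follows from randomized SETH by the reduction of [Wil05].

## 4 Time and Memory Bounds for Diffusion Decoding

Section 4.1 states the upper bound, Section 4.2 applies it to accurate models, and Section 4.3 states the matching lower bound.

### 4.1 Upper Bound

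**Theorem 4.1 (Lossless cache).** Suppose that:

- the transformer is $\Lambda$-regular and has constant depth;
- the sampler uses any order rule, and its trajectory has order information $\Phi$;
- a group size $b\in[n]$ is given.

Then there is a decoder with the following properties:

- Given the sampler's order coins and Gumbel vectors, it produces the sampler's trajectory with probability at least $1-n^{-c}$.
- It uses $O(Hn^2/b+|\Sigma|\ln n)$ memory cells.
- Its expected number of operations is at most
$$\mathrm{poly}(R)\cdot\big(n^2\Phi+n^2\sqrt b+n|\Sigma|\big).$$

The choice $b=1$ gives a cache indexed by pairs, and $b=n$ gives a cache indexed by tokens. The proof is in Section 5.5.

### 4.2 Accurate Models

**Corollary 4.2.** Suppose that:

- the depth is constant, $H,\Lambda\le n^{o(1)}$ and $|\Sigma|\le n^{1+o(1)}$;
- the order is uniform;
- $n\le M\le n^2$ and $b=\lceil n^2/M\rceil$.

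Then the decoder uses $Mn^{o(1)}$ cells, and:

1. If $I(X^n;\pi)\le n^{o(1)}$, it takes $n^{3+o(1)}/\sqrt M$ operations in expectation.
2. If some distribution $\mu$ satisfies $\mathbb E_\pi\,\mathrm{TV}(\mathrm{law}(X^n\mid\pi),\mu)\le\eta$, where $\mathrm{TV}$ is total variation distance, it takes $n^{3+o(1)}/\sqrt M$ operations with probability at least $1-\eta-o(1)$.

The cost is thus $n^{5/2+o(1)}$ with a token cache and $n^{2+o(1)}$ with a pair cache.

Lemma 3.6 gives a further consequence. Suppose that unmasking in $r$ parallel stages has error $\mathrm{KL}(P\|P_r)=E$. Then the pair cache reproduces the sequential sampler at the cost of $n^{o(1)}(r+E)$ forward passes, even when $E$ is far too large for the parallel sampler to be accurate in total variation.

### 4.3 Lower Bound

**Theorem 4.3 (Optimality, informal version of Theorem B.2).** Suppose that:

- Hypothesis 3.8 holds;
- $\gamma\in[0,1]$ is fixed, and the order is uniform.

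Then there are four-layer models with two heads, polylogarithmic $d$ and $\Lambda$, and $|\Sigma|=\lceil n^\gamma\rceil+2$, such that:

- their order information is $O(n^\gamma\ln n)$;
- sampling their output within total variation distance $1/4$ takes time $n^{2+\gamma-o(1)}$.

Hence the worst-case exponent among models with $\Phi\le n^{\gamma+o(1)}$ is exactly $2+\gamma$. At $\gamma=1$, no cache improves polynomially on recomputation.

## 5 Main Algorithm

Section 5.1 describes the cache, and Section 5.2 bounds how often it is repaired. Section 5.3 uses it to estimate hidden states, and Section 5.4 selects the next token. Section 5.5 combines these parts.

### 5.1 The Pair Cache

For $0\le\ell\le L$, set $\delta_\ell:=(8\Gamma)^{\ell-L}/(2\Lambda^2)$. Then $\Gamma\delta_{\ell-1}=\delta_\ell/8$ and $2\Lambda^2\delta_\ell\le1$. Partition $[n]$ into $\lceil n/b\rceil$ groups of size at most $b$.

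The cache stores an *anchor* $\bar h_i^\ell\in\mathbb R^d$ for each position $i$ and each $0\le\ell<L$. For a head of layer $\ell$, let $\bar s_{ij}$ and $\bar v_j$ be the scores and values computed from the anchors of layer $\ell-1$. For each row $i$ of this head, the cache stores:

- the sum of $e^{\bar s_{ij}}$ over each group of positions $j$, at the leaves of a balanced tree of partial sums whose root holds $\bar Z_i=\sum_je^{\bar s_{ij}}$;
- the vector $\bar N_i=\sum_je^{\bar s_{ij}}\bar v_j$.

This takes $O(Hn^2/b)$ cells. We initialize it from an exact forward pass on $X^0$. To draw $j$ with probability $\bar p_{ij}:=e^{\bar s_{ij}}/\bar Z_i$, descend the tree and recompute the weights of one group. A draw takes $O(b+\ln n)$ operations.

To *refresh* an anchor $\bar h_j^\ell$ is to assign it a new value and repair the tables of layer $\ell+1$. We replace the $j$-th term in every row and rebuild row $j$. This takes $O(Hn\ln n)$ operations.

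**Algorithm Update, run after step $t$.**

1. Refresh $\bar h^0_{\pi_t}$ to the embedding of the new token.
2. For $\ell=1,\dots,L-1$ in this order, and for each $i\in[n]$:
   - Compute the *candidate* $y_i^\ell$ by applying $\mathsf F_i$ to $\bar h_i^{\ell-1}$ and the $H$ ratios $\bar N_i/\bar Z_i$ of layer $\ell$.
   - If $\|y_i^\ell-\bar h_i^\ell\|>\delta_\ell/2$, refresh $\bar h_i^\ell$ to $y_i^\ell$.

**Definition 5.1 (Jumps).** For a trajectory, $J_\epsilon(\ell,i)$ is the largest $k$ for which there are times $0\le t_0<\dots<t_k\le n$ with
$$\|h_i^\ell(X^{t_a})-h_i^\ell(X^{t_{a-1}})\|\ge\epsilon\qquad\text{for all }a\in[k].$$

This counts moves of the true states, and it does not depend on the cache.

**Lemma 5.2.** On every trajectory:

- After each update, $\|y_i^\ell-h_i^\ell\|\le\delta_\ell/8$, $\|\bar h_i^\ell-h_i^\ell\|\le\delta_\ell$ and $|\bar s_{ij}-s_{ij}|\le1$.
- Maintaining the cache takes $O(Hn\ln n)\cdot\big(n+\sum_{\ell=1}^{L-1}\sum_{i=1}^nJ_{\delta_0}(\ell,i)\big)$ operations.

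*Proof.* The anchors of layer $0$ are exact. Suppose that those of layer $\ell-1$ have error at most $\delta_{\ell-1}$. The candidates are the exact outputs of layer $\ell$ on these anchors. By Lemma 3.2, their error is at most $\Gamma\delta_{\ell-1}=\delta_\ell/8$. After the test, every anchor is within $\delta_\ell/2$ of its candidate, so its error is at most $\delta_\ell$. The bound on scores also follows from Lemma 3.2.

Now let $\ell\ge1$. Suppose that $\bar h_i^\ell$ is set at time $s$ and next refreshed at time $t$. Then
$$\|h_i^\ell(X^t)-h_i^\ell(X^s)\|\ge\delta_\ell/2-2\delta_\ell/8\ge\delta_0,$$
where the first step uses the test and the accuracy of the two assigned values, and the second uses $\delta_\ell\ge8\delta_0$. So this anchor is refreshed at most $J_{\delta_0}(\ell,i)$ times. Layer $0$ has $n$ refreshes. Initialization and all candidate computations together take $O(Hn^2)$ operations. ∎

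### 5.2 Upper Bound on the Number of Jumps

**Theorem 5.3 (Few jumps).** Suppose that:

- the transformer is $\Lambda$-regular and has constant depth;
- $(X^n,\pi)$ is any random trajectory, with order information $\Phi$;
- $\epsilon\in(0,1]$.

Then $\mathbb E\,J_\epsilon(\ell,i)\le\mathrm{poly}(R/\epsilon)\cdot\Phi$ for all $\ell\in[L]$ and $i\in[n]$.

The trajectory need not be generated by the model. The proof is in Appendix A.

### 5.3 Estimating a Hidden State

The cache has a fixed accuracy, but selecting a token occasionally requires far more. We obtain this accuracy by sampling from the cached rows. Fix the current text and cache, and set $k^*:=\lceil\log_2(n/\sqrt b)\rceil$.

**Lemma 5.4.** Suppose that:

- the cache satisfies $|\bar s_{ij}-s_{ij}|\le1$ in every head;
- $0\le\ell\le L$, $i\in[n]$ and $0\le k\le k^*$;
- $A_\ell:=(433H\Lambda^5\sqrt{k^*+1})^\ell$.

Then there is a randomized procedure $\mathrm{Est}(\ell,i,k)$ such that:

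- $\|\mathrm{Est}(\ell,i,k)-h_i^\ell\|_{L^2}\le A_\ell2^{-k}$;
- it takes $\mathrm{poly}(R)\cdot b\,4^k$ operations and $O(H)$ additional cells.

*Proof.* For $\ell=0$, return the embedding. Let $\ell\ge1$, assume the claim for $\ell-1$, and write $A=A_{\ell-1}$.

*Importance weights.* Fix a head. Let $\mathrm{clip}$ be the projection onto $[-1,1]$, and define
$$G_j(h,h'):=\exp\big(\mathrm{clip}(\langle\mathsf Q_i(h),\mathsf K_j(h')\rangle-\bar s_{ij})\big)\cdot(1,\mathsf V_j(h'))\in\mathbb R^{1+d}.$$
The scalar factor is at most $e$, and it is $e\Lambda^2$-Lipschitz in each argument. The vector factor has norm at most $2\Lambda$ and is $\Lambda$-Lipschitz. Hence $\|G_j\|\le6\Lambda$, and $G_j$ is $9\Lambda^3$-Lipschitz in each argument.

At the true states, the clipping has no effect. Therefore
$$(Z,N):=\mathbb E_{j\sim\bar p_i}G_j(h_i^{\ell-1},h_j^{\ell-1})$$
satisfies $Z\ge1/e$ and $N/Z=o_i$.

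*The estimator.* Let $Y_r(j):=G_j(\mathrm{Est}(\ell-1,i,r),\mathrm{Est}(\ell-1,j,r))$, with fresh randomness in every call. Draw $j\sim\bar p_i$, and define $D_0:=Y_0(j)$ and $D_r:=Y_r(j)-Y_{r-1}(j)$ for $r\ge1$. For each $0\le r\le k$, average $4^{k-r}$ independent copies of $D_r$, each with its own $j$. Let $(\widehat Z,\widehat N)$ be the sum of these $k+1$ independent averages, and set
$$\widehat o:=\widehat N/\max\{\widehat Z,1/e\}.$$
Return $\mathsf F_i$ applied to $\mathrm{Est}(\ell-1,i,k)$ and the $H$ vectors $\widehat o$.

*Error.* The induction hypothesis gives, for every $j$,
$$\|Y_r(j)-G_j(h_i^{\ell-1},h_j^{\ell-1})\|_{L^2}\le18\Lambda^3A2^{-r}.$$
Thus $\|D_r\|_{L^2}\le54\Lambda^3A2^{-r}$ for $r\ge1$. The same bound holds for $r=0$ because $\|G_j\|\le6\Lambda$. It follows that
$$\begin{aligned}\|(\widehat Z,\widehat N)-(Z,N)\|_{L^2}&\le18\Lambda^3A2^{-k}+\Big(\sum_{r=0}^k\frac{(54\Lambda^3A)^24^{-r}}{4^{k-r}}\Big)^{1/2}\\&\le72\Lambda^3A\sqrt{k+1}\,2^{-k}.\end{aligned}$$
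In the first step, the first term bounds the bias, since the expectations telescope to $\mathbb E\,Y_k(j)$. The second term bounds the standard deviation, by independence.

Let $Z'=\max\{\widehat Z,1/e\}$. Since $Z\ge1/e$, we have $|Z'-Z|\le|\widehat Z-Z|$. Hence
$$\|\widehat o-o_i\|=\frac{\|(\widehat N-N)+(Z-Z')o_i\|}{Z'}\le6\Lambda\|(\widehat Z,\widehat N)-(Z,N)\|.$$
The returned vector therefore has $L^2$ error at most $(\Lambda+432H\Lambda^5\sqrt{k+1})A2^{-k}\le A_\ell2^{-k}$.

*Cost.* Suppose that $\mathrm{Est}(\ell-1,\cdot,r)$ takes at most $C(b+\ln n)4^r$ operations for every $r$, where $C\ge1$. One copy of $D_r$ needs one draw and at most four recursive calls. All copies of $D_r$ together cost $O(C(b+\ln n)4^k)$. Summing over $r$ and over the heads multiplies $C$ by $O(H(k^*+1))$. After $L$ layers, this gives the stated bound. Each active call stores only $O(H)$ vectors. ∎

### 5.4 Selecting the Token

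Let $i=\pi_t$, and set $\eta_k:=2\Lambda A_L2^{-k}$.

**Algorithm Select.**

1. For $k=0,\dots,k^*$:
   - Let $\widehat u$ be the coordinatewise median of $O(\ln n)$ independent copies of $\mathsf U_i(\mathrm{Est}(L,i,k))$.
   - If $\mathrm{gap}(\widehat u+g_t)>2\eta_k$, return the maximizer of $\widehat u+g_t$.
2. If no level returns, run an exact forward pass and return the maximizer of $u_i+g_t$.

**Lemma 5.5.** For every current text and every cache satisfying the first part of Lemma 5.2:

- For every $g_t$, Select returns the sampler's token with probability at least $1-n^{-c-1}$.
- In expectation over $g_t$ and its own coins, it takes $\mathrm{poly}(R)(n\sqrt b+|\Sigma|)$ operations.

*Proof.* By Lemma 5.4 and Markov's inequality, each copy is within $\eta_k$ of $u_i$ in $\ell_\infty$ with probability at least $3/4$. If most copies are, then so is their median. By Hoeffding's inequality, $O(\ln n)$ copies ensure $\|\widehat u-u_i\|_\infty\le\eta_k$ except with probability $n^{-c-2}$. When this bound holds, an estimated gap above $2\eta_k$ certifies the maximizer. A union bound over the $k^*+1\le n$ levels gives the first claim.

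If $\widehat u$ is accurate and $\mathrm{gap}(u_i+g_t)>4\eta_k$, then level $k$ returns. By Lemma 3.4, the algorithm continues past level $k$ with probability at most $4\eta_k+n^{-c-2}\le5\eta_k$. Here we used $\eta_k\ge1/n$. The expected cost is therefore at most
$$\mathrm{poly}(R)\Big(\sum_{k=0}^{k^*}2^{-k}\big(b4^k+|\Sigma|\big)+2^{-k^*}\big(n^2+|\Sigma|\big)\Big).$$
Since $n/\sqrt b\le2^{k^*}\le2n/\sqrt b$, this is at most $\mathrm{poly}(R)(n\sqrt b+|\Sigma|)$. ∎

### 5.5 Proofs of the Upper Bounds

*Proof of Theorem 4.1.* At each step, run the order rule, then Select, then Update. By Lemma 5.2, the cache is always accurate for the decoder's current text. Lemma 5.5 and a union bound show that the decoder follows the sampler for all $n$ steps, except with probability $n^{-c}$. All calls to Select together take $\mathrm{poly}(R)(n^2\sqrt b+n|\Sigma|)$ operations in expectation.

When the trajectories agree, Lemma 5.2 bounds the maintenance cost by the jumps of the sampler's trajectory. Since $1/\delta_0\le\mathrm{poly}(R)$, Theorem 5.3 bounds this contribution to the expectation by $\mathrm{poly}(R)n^2\Phi$. When they disagree, maintenance takes $O(Hn^3\ln n)$ operations, and this happens with probability at most $1/n$.

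The memory holds the cache, $O(\ln n)$ logit vectors, and $O(Hn)$ cells for an exact forward pass computed row by row. ∎

*Proof of Corollary 4.2.* Part 1 follows from Theorem 4.1 and Lemma 3.6.

For Part 2, consider a trajectory with $X^n\sim\mu$ and an independent uniform $\pi$. Its order information is $1$. By Theorem 5.3 and Markov's inequality, it satisfies $\sum_{\ell,i}J_{\delta_0}(\ell,i)\le n^{1+o(1)}$ with probability at least $1-1/\ln n$. The sampler's trajectory is within total variation distance $\eta$ of this one, so it satisfies the same bound with probability at least $1-\eta-1/\ln n$. Apply Lemma 5.2 to the maintenance cost and Markov's inequality to the cost of Select. ∎

## 6 Time Complexity in the Shallow Regime $L\le3$

Section 6.1 shows that the first layer has few jumps on every trajectory. Section 6.2 deduces that four is the least depth at which Theorem 4.3 can hold for $\gamma>0$.

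### 6.1 Jumps in the First Layer

**Lemma 6.1.** Every trajectory satisfies
$$J_\epsilon(1,i)\le1+8H\Lambda^2(1+\ln n+2\Lambda^2)/\epsilon.$$

*Proof.* Fix a head, and hold a query vector of norm at most $\Lambda$ fixed throughout the trajectory. Let $w_t^-,w_t^+\in[e^{-\Lambda^2},e^{\Lambda^2}]$ be the unnormalized weights of position $\pi_t$ before and after it is revealed.

View step $t$ as inserting the new term and then deleting the old one. Two weighted averages that differ by one term of weight $w$ are at distance at most $2\Lambda w/W$, where $W$ is the larger total weight. So step $t$ moves the head output by at most
$$2\Lambda\Big(\frac{w_t^+}{\sum_{s\le t}w_s^+}+\frac{w_t^-}{\sum_{s\ge t}w_s^-}\Big).$$
For positive numbers $w_t$ with partial sums $S_t$, we have $\sum_tw_t/S_t\le1+\ln(S_n/S_1)$. Apply this to $w^+$ and to the reversal of $w^-$. The total movement is at most $4\Lambda(1+\ln n+2\Lambda^2)$.

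Position $i$ uses only two queries in each head, one before and one after it is revealed. Apart from the step that reveals $i$, the state $h_i^1$ therefore moves a total distance of at most $8H\Lambda^2(1+\ln n+2\Lambda^2)$. At most one jump contains that step. ∎

### 6.2 Decoding with at Most Three Layers

**Theorem 6.2.** Suppose that:

- the transformer is $\Lambda$-regular and $L\le3$;
- the order rule is arbitrary.

Then Theorem 4.1 holds with $\Phi$ replaced by $1$.

*Proof.* For $L\le2$, use Lemma 6.1 in place of Theorem 5.3.

For $L=3$, note that $\mathrm{Est}(3,\pi_t,k)$ uses only row $\pi_t$ of the tables of layer $3$. We therefore keep neither these tables nor the anchors of layer $2$. At each step, we compute all candidates $y_j^2$ and build that one row from them, in $O(Hn)$ operations. The candidates have error at most $\delta_2/8$, so the scores in this row have error at most $1$. Lemmas 5.4 and 5.5 apply as before. Only anchors of layers $0$ and $1$ are refreshed, and Lemma 6.1 bounds the number of refreshes by $\mathrm{poly}(R)\,n$. ∎

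## 7 Conclusion

We have determined, under the 3-Orthogonal-Vectors hypothesis, the worst-case decoding exponent of regular constant-depth masked diffusion models as a function of their order information. If the text does not depend on the random unmasking order, a pair cache generates all $n$ tokens at the cost of $n^{o(1)}$ forward passes. If the model records the order in its text, four layers can force nearly $n$ passes.

The results are asymptotic. They count real arithmetic operations, and the degree of $\mathrm{poly}(R)$ grows quickly with the depth. We have not measured $\Phi$ for trained models, where it may be linear in $n$. The upper bound uses sampling noise, so it does not cover greedy decoding. It also does not pay for computing a confidence-based order.

Two questions remain open. One is whether the term $n^3/\sqrt M$ is necessary. The other is whether a constant-size vocabulary allows truly subcubic decoding in uniform order for every model.

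## Appendix

## A Proof of the Jump Bound

Section A.1 bounds how often a critical function changes along a random order. Section A.2 approximates the transformer by a network with hard attention, and Section A.3 describes that network by small formulas. Section A.4 proves Theorem 5.3.

### A.1 Changes Along a Random Order

Let $f$ be a Boolean function, and let $\tau$ be an ordering of its variables. Start with all variables equal to $0$, and set them to $1$ in the order $\tau$. Let $\mathrm{alt}(f,\tau)$ be the number of steps at which the value of $f$ changes.

**Lemma A.1.** Suppose that:

- $f$ has at most $n$ variables;
- $f$ and all its restrictions are $\lambda$-critical.

Then there is a number $W=O(\lambda\ln^2n)$, depending only on $\lambda$ and $n$, such that every distribution $\nu$ on orderings satisfies
$$\mathbb E_{\tau\sim\nu}\,\mathrm{alt}(f,\tau)\le W\big(1+\mathrm{KL}(\nu\|\mathrm{unif})\big).$$

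*Proof.* By (2), it suffices to show that $\mathbb E\exp(\mathrm{alt}(f,\tau)/W)\le2$ for uniform $\tau$. Generate $\tau$ by giving each variable an independent uniform arrival time in $[0,1]$.

Divide $[0,1]$ into intervals as follows. The first is $[0,1/(2n)]$. Then multiply the right endpoint repeatedly by $1+1/(2\lambda)$, truncating at $1/2$. Reflect these intervals to cover $[1/2,1]$. This gives $Q=O(\lambda\ln n)$ intervals. Except for the two at the ends, each interval $[\alpha,\beta]$ satisfies
$$\beta-\alpha\le\xi/(2\lambda),\qquad\text{where }\xi:=\min\{\alpha,1-\beta\}.$$

Let $Y$ be the number of changes in one interval, and set $\theta:=1/(4(1+\ln n))$. We show that $\mathbb Ee^{\theta Y}\le2$, using $e^\theta-1\le2\theta$.

**Case 1: an end interval.** Here $Y$ is at most the number of arrivals in the interval. Hence $\mathbb Ee^{\theta Y}\le(1+\theta/n)^n\le2$.

**Case 2: any other interval $[\alpha,\beta]$.** Condition on the set of variables that arrive before $\alpha-\xi$ and on the set that arrive after $\beta+\xi$. This fixes a restriction of $f$. The remaining arrival times are independent and uniform in $[\alpha-\xi,\beta+\xi]$.

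Set a remaining variable to $1$ if it arrives before $\alpha$, set it to $0$ if it arrives after $\beta$, and otherwise leave it free. This is a $p$-random restriction with
$$p=\frac{\beta-\alpha}{\beta-\alpha+2\xi}\le\frac1{4\lambda}.$$
The decision tree depth $\Delta$ of the resulting function therefore satisfies $\Pr[\Delta\ge k]\le4^{-k}$.

Condition on this restriction as well. The free variables arrive in uniform order. An arrival can change the value only if that variable is queried on the current path of the decision tree. When $a$ free variables have yet to arrive, this has conditional probability at most $\Delta/a$. Thus the conditional expectation of $e^{\theta Y}$ is at most
$$\prod_{a=1}^n\Big(1+\frac{2\theta\Delta}{a}\Big)\le e^{2\theta\Delta(1+\ln n)}\le2^\Delta.$$
Removing the conditioning gives $\mathbb Ee^{\theta Y}\le\sum_{k\ge0}2^k4^{-k}=2$.

Finally, let $Y_1,\dots,Y_Q$ be the counts in the intervals, and set $W:=Q/\theta$. By convexity,
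$$\mathbb E\exp\Big(\frac1W\sum_{a=1}^QY_a\Big)\le\frac1Q\sum_{a=1}^Q\mathbb Ee^{\theta Y_a}\le2.\qquad∎$$

### A.2 A Network with Hard Attention

This network is used only in the analysis. Set
$$\zeta:=\epsilon/(3\Gamma^L),\qquad m:=\lceil8\Lambda^2\zeta^{-2}\ln(2LHn^3)\rceil.$$
For each layer, head and position $i$, draw $m$ independent Gumbel vectors in $\mathbb R^n$. We call all of these vectors the *noise*. The same noise is used for every input text.

The *hard network* has the same maps as the transformer, and its states are $\widetilde h_i^\ell$. In each head, position $i$ computes its scores from the states $\widetilde h^{\ell-1}$. For each of its $m$ Gumbel vectors, it selects the position that maximizes score plus noise, breaking ties by index. The head outputs the average of the $m$ selected values.

**Lemma A.2.** For every fixed trajectory, with probability at least $1-1/n$ over the noise,
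$$\|\widetilde h_i^\ell(X^t)-h_i^\ell(X^t)\|\le\epsilon/3\qquad\text{for all }\ell,i,t.$$

*Proof.* Fix a text, a layer $\ell$, a head and a position. Condition on the noise of the earlier layers. The $m$ selected values are independent and have norm at most $\Lambda$. Their common mean is the softmax output on the states $\widetilde h^{\ell-1}$.

The distance of their average from this mean has expectation at most $\Lambda/\sqrt m\le\zeta/2$. Changing one value changes the distance by at most $2\Lambda/m$. By McDiarmid's inequality, the distance exceeds $\zeta$ with probability at most
$$\exp\big(-m\zeta^2/(8\Lambda^2)\big)\le1/(2LHn^3).$$
Take a union bound over the $n+1$ texts and the $LHn$ choices of layer, head and position.

On the remaining event, let $e_\ell$ be the largest error in layer $\ell$. Then $e_0=0$, and Lemma 3.2 gives $e_\ell\le\Gamma e_{\ell-1}+H\Lambda\zeta$. Since $H\Lambda\le\Gamma-1$, we get $e_\ell\le\Gamma^\ell\zeta\le\epsilon/3$. ∎

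### A.3 Records and Their Formulas

Fix the noise. Following [HAF22], we describe a state by the choices that produced it.

The *record* $\mathrm{rec}_i^0(x)$ is the bit $\mathbf 1\{x_i\ne\bot\}$. The record $\mathrm{rec}_i^\ell(x)$ begins with $\mathrm{rec}_i^{\ell-1}(x)$. For each of the $Hm$ selections made by position $i$ in layer $\ell$, it then lists the selected index $j$ in binary, followed by $\mathrm{rec}_j^{\ell-1}(x)$. Every record has length at most
$$w:=(Hm+1)^L(1+\lceil\log_2n\rceil)\le\mathrm{poly}(R/\epsilon).$$

Let $x'$ be a text obtained from $x$ by revealing a set $B$ of positions. The *cube between $x$ and $x'$* consists of the texts obtained by revealing any subset of $B$, with the tokens of $x'$. We identify it with $\{0,1\}^B$.

**Lemma A.3.** On every such cube, and for all $\ell$ and $i$:

- The record $\mathrm{rec}_i^\ell$ determines $\widetilde h_i^\ell$.
- Each bit of $\mathrm{rec}_i^\ell$ is computed by an AND-OR formula of depth at most $3L$ with $2^{O(w)}$ leaves.

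*Proof.* On the cube, $\mathrm{rec}_i^0$ determines the symbol at position $i$, and hence $\widetilde h_i^0$. By induction, $\mathrm{rec}_i^\ell$ determines $\widetilde h_i^{\ell-1}$, the selected positions and their states. These determine $\widetilde h_i^\ell$, which proves the first claim.

For the second claim, a record in layer $0$ is a variable or a constant. A bit in layer $\ell$ is either copied from $\mathrm{rec}_i^{\ell-1}$ or belongs to one selection. In the latter case it equals
$$\bigvee_{j\in[n]}\Big(\beta_j\wedge\bigwedge_{j'\ne j}[\,j\text{ beats }j'\text{ in this selection}\,]\Big),$$
where $\beta_j$ is a constant or a bit of $\mathrm{rec}_j^{\ell-1}$. Exactly one $j$ wins, so the negated bit has the same form with $\neg\beta_j$ in place of $\beta_j$.

By the first claim, each comparison is a function of the records of $i$, $j$ and $j'$ in layer $\ell-1$. These have at most $3w$ bits in total, so the comparison is a CNF with at most $8^w$ clauses. Each bit of layer $\ell$, and its negation, is thus a depth-three formula in the bits of layer $\ell-1$ and their negations. This formula has at most $n(1+3wn8^w)=2^{O(w)}$ leaves. Substituting through the layers proves the claim. ∎

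### A.4 Proof of Theorem 5.3

Draw the noise independently of the trajectory. Let $C$ be the number of steps $t$ with $\mathrm{rec}_i^\ell(X^t)\ne\mathrm{rec}_i^\ell(X^{t-1})$.

On the event of Lemma A.2, the hard state $\widetilde h_i^\ell$ differs at the two ends of every $\epsilon$-jump. By Lemma A.3, applied to the cube between $X^0$ and $X^n$, the record changes during that jump. Hence $J_\epsilon(\ell,i)\le C$ on this event. Since $J_\epsilon(\ell,i)\le n$ always,
$$\mathbb E\,J_\epsilon(\ell,i)\le\mathbb E\,C+1.$$

Choose stages that attain the minimum in Definition 3.5. For one stage $(s,t]$, condition on $X^s$, $X^t$ and the noise. The texts of this stage traverse the cube between $X^s$ and $X^t$ in the order $\pi_{s+1},\dots,\pi_t$. Conditioning on the noise does not affect the law of this order.

By Lemmas A.3 and 3.7, every record bit is $\lambda$-critical on this cube, with $\lambda=O(w^{3L})$. The same holds for its restrictions, because restricting a formula increases neither its depth nor its size. Apply Lemma A.1 to each of the at most $w$ bits, and average over the conditioning. The stage contributes at most $wW(1+\kappa(s,t))$ to $\mathbb E\,C$, where $W=O(w^{3L}\ln^2n)$. Summing over the stages gives
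$$\mathbb E\,J_\epsilon(\ell,i)\le wW\Phi+1\le\mathrm{poly}(R/\epsilon)\cdot\Phi.\qquad∎$$

## B Time Lower Bound

Section B.1 builds an orthogonality test from one attention head. Section B.2 uses it to evaluate one tensor attention query per diffusion step.

### B.1 An Orthogonality Test

Let $D=\lceil\log_2^2n\rceil$ and $\rho:=\ln(4nD)$. Define $\mathrm{rnd}(z):=\min\{1,\max\{0,2z-1/2\}\}$. This function is $0$ for $z\le1/4$ and $1$ for $z\ge3/4$.

**Lemma B.1.** Suppose that:

- each position $j$ holds binary vectors $\alpha_j$ and $\beta_j$, all of the same length, which is at most $D$;
- a head uses queries $-\rho\alpha_i$, and uses $\beta_j$ as both key and value.

Then $1-\mathrm{rnd}(\langle\alpha_i,o_i\rangle)$ equals $1$ if $\langle\alpha_i,\beta_j\rangle=0$ for some $j$, and equals $0$ otherwise.

*Proof.* The number $\langle\alpha_i,o_i\rangle$ is the average of the integers $z_j=\langle\alpha_i,\beta_j\rangle\in[0,D]$ with weights proportional to $e^{-\rho z_j}$. If no $z_j$ is zero, this average is at least $1$. Otherwise the total weight is at least $1$, and the average is at most $nDe^{-\rho}=1/4$. ∎

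### B.2 The Reduction

**Theorem B.2 (Optimality, formal version of Theorem 4.3).** Suppose that:

- Hypothesis 3.8 holds;
- $\gamma\in[0,1]$ and $\epsilon\in(0,1)$ are constants, and $T:=\lceil n^\gamma\rceil$;
- the order is uniform.

Then there is a family of $\Lambda$-regular transformers with the following properties:

- Each has $L=4$, $H=2$, $d,\Lambda\le(\ln n)^{O(1)}$ and $|\Sigma|=T+2$. Each is described by $n(\ln n)^{O(1)}$ bits.
- Each has order information $\Phi=O(T\ln n)$.
- No algorithm with expected time $O(n^{2+\gamma-\epsilon})$ can, for every model in the family, take its description and output a text whose law is within total variation distance $1/4$ of that of $X^n$.

*Proof.* Take vectors $\mathbf a_1,\dots,\mathbf a_n$, $\mathbf b_1,\dots,\mathbf b_n$ and $\mathbf c_1,\dots,\mathbf c_T$ in $\{0,1\}^D$. Set $\mathbf c_j=0$ for $j>T$. Call $t\in[T]$ *good* if $\langle\mathbf a_i\odot\mathbf b_j,\mathbf c_t\rangle=0$ for some $i,j$.

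**Symbols and embeddings.** Let $\Sigma=[T]\cup\{\mathsf{yes},\mathsf{no}\}$. Identify $\bot$, $\mathsf{yes}$ and $\mathsf{no}$ with $0$, $n+1$ and $n+2$. For $0\le z\le n+2$, let $\mathrm{bin}(z)$ be its binary expansion, padded to a common length. Let $\mathrm{code}(z):=(\mathrm{bin}(z),\mathbf 1-\mathrm{bin}(z))$. Then
$$\langle\mathbf 1-\mathrm{code}(z),\mathrm{code}(z')\rangle=0\iff z=z'.$$
The embedding of the symbol $z$ at position $j$ contains $\mathrm{code}(z)$, $\mathrm{code}(j)$, $\mathrm{code}(j-1)$, the bit $\mathbf 1\{j\le T\}$, and $\mathbf a_j,\mathbf b_j,\mathbf c_j$. Each layer keeps the existing fields and fills in new ones.

We describe the layers on a text in which the symbols from $\{0,\dots,T\}$ that occur are exactly $0,1,\dots,t$.

**Layer 1.** Using Lemma B.1 in two heads, position $j$ tests whether the symbols $j-1$ and $j$ occur. It sets $f_j=1$ if $j\le T$, the symbol $j-1$ occurs, and the symbol $j$ does not. Otherwise it sets $f_j=0$. If $t<T$, only position $t+1$ is flagged. If $t=T$, no position is flagged.

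**Layer 2.** One head uses the query $\rho$, keys $f_j$ and values $f_j\cdot(1,\mathrm{bin}(j),\mathbf c_j)$. A flagged position receives weight at least $1-ne^{-\rho}\ge3/4$, and all other values are zero. Apply $\mathrm{rnd}$ to each coordinate of the output. Every position now holds $(1,\mathrm{bin}(t+1),\mathbf c_{t+1})$ if $t<T$, and the zero vector if $t=T$. Let $\mathbf c$ be the last field.

**Layer 3.** Apply Lemma B.1 with $\alpha_i=\mathbf a_i\odot\mathbf c$ and $\beta_j=\mathbf b_j$, and call the resulting bit $f_i'$. The $n^2$ scores of this layer are $-\rho\langle\mathbf a_i\odot\mathbf b_j,\mathbf c\rangle$. They are exactly the scores of the tensor attention query $-\rho\mathbf c$ against the column-wise Kronecker product of the first two lists.

**Layer 4.** Apply Lemma B.1 with $\alpha_i=1$ and $\beta_j=1-f_j'$. Every position obtains $\bigvee_jf_j'$. It then computes $y:=\mathrm{bin}(\sigma^*)$, where
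$$\sigma^*:=\begin{cases}\mathsf{no}&\text{if }t=T,\\ \mathsf{yes}&\text{if }t<T\text{ and }t+1\text{ is good},\\ t+1&\text{otherwise.}\end{cases}$$
The logit of $\sigma$ is $3\ln n\cdot\langle2\,\mathrm{bin}(\sigma)-\mathbf 1,\,2y-\mathbf 1\rangle$. The symbol $\sigma^*$ leads by at least $6\ln n$, so another symbol is sampled with probability at most $2n^{-5}$.

**Regularity.** Let each of $\mathsf Q,\mathsf K,\mathsf V,\mathsf F$ first clip its input coordinates to $[0,1]$. This changes nothing above. The product of a bit and a number in $[0,1]$ is their minimum. Every map is therefore a constant-depth ReLU network with polylogarithmic size and weights, and unused heads are set to zero. Hence $d$ and $\Lambda$ are polylogarithmic. Only the embeddings depend on the input vectors.

**The generated text.** Except with probability $2n^{-4}$, the sampler writes $\sigma^*$ at every step. In that case, each of $X^0,\dots,X^{n-1}$ contains a mask and has the form assumed above. The sampler writes $1,2,\dots$ until it reaches the first good index, and from then on it writes $\mathsf{yes}$. If no index is good, it writes $1,\dots,T$ and then only $\mathsf{no}$. Since $T\le n$, the final text contains $\mathsf{yes}$ exactly when some index is good.

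**Order information.** On the same event, $X^n$ is determined by $\pi_1,\dots,\pi_T$, so it takes at most $n^T$ values. Therefore
$$\Phi\le1+\mathrm{Ent}(X^n)\le1+\ln2+T\ln n+2n^{-4}\cdot n\ln(n+2)=O(T\ln n),$$
where the first step uses Lemma 3.6, and the second conditions on whether the event occurs.

**Hardness.** Suppose that an algorithm as in the statement exists. Stop it after twenty times its expected time bound, and answer according to whether its output contains $\mathsf{yes}$. This decides whether some index is good, with error at most $1/4+1/20+2n^{-4}<1/3$.

Given an instance of Hypothesis 3.8, cover its third list by $\lceil n/T\rceil$ lists of size $T$. Build the model for each list, run the test $O(\ln n)$ times, and take the majority. The total time is $O(n^{3-\epsilon}\ln n)$, which contradicts the hypothesis. ∎

## References

- [ABC+26] N. Anari et al. Parallel sampling via autospeculation. 2026.
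- [AGC+25] M. Arriola et al. Block diffusion: Interpolating between autoregressive and diffusion language models. ICLR, 2025.
- [AGR24] N. Anari, R. Gao, A. Rubinstein. Parallel sampling via counting. STOC, 2024.
- [AJH+21] J. Austin et al. Structured denoising diffusion models in discrete state-spaces. NeurIPS, 2021.
- [AS23] J. Alman, Z. Song. Fast attention requires bounded entries. NeurIPS, 2023.
- [AS24] J. Alman, Z. Song. How to capture higher-order correlations? Generalizing matrix softmax attention to Kronecker computation. ICLR, 2024.
- [Bop97] R. Boppana. The average sensitivity of bounded-depth circuits. Information Processing Letters, 1997.
- [BSZ24] J. van den Brand, Z. Song, T. Zhou. Algorithm and hardness for dynamic attention maintenance in large language models. ICML, 2024.
- [CCL26] S. Chen, K. Cong, J. Li. Optimal inference schedules for masked diffusion models. 2026.
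- [CLL+25] Y. Chen, X. Li, Y. Liang, Z. Shi, Z. Song, Y. Tian. Time and memory trade-off of KV-cache compression in tensor transformer decoding. arXiv:2503.11108.
- [Dev86] L. Devroye. Non-Uniform Random Variate Generation. Springer, 1986.
- [EHJK21] W. E, M. Hutzenthaler, A. Jentzen, T. Kruse. Multilevel Picard iterations for solving smooth semilinear parabolic heat equations. Partial Differential Equations and Applications, 2021.
- [Gil08] M. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.
- [GPML26] S. Goyal, K. Patel, T. Mittal, A. Laxman. DualDiffusion: A speculative decoding strategy for masked diffusion models. arXiv:2604.05250.
- [HAF22] Y. Hao, D. Angluin, R. Frank. Formal language recognition by hard attention transformers: Perspectives from circuit complexity. TACL, 2022.
- [Hås86] J. Håstad. Almost optimal lower bounds for small depth circuits. STOC, 1986.
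- [HMS23] P. Harsha, T. Molli, A. Shankar. Criticality of AC⁰-formulae. CCC, 2023. arXiv:2212.08397.
- [HO25] T. Haris, K. Onak. Compression barriers in autoregressive transformers. arXiv:2502.15955.
- [HSS+26] X. He et al. Archer: Adaptive reuse of cached hidden states for efficient rollback in diffusion language models. arXiv:2608.08086.
- [KWH23] F. Duman Keles, P. Wijewardena, C. Hegde. On the computational complexity of self-attention. ALT, 2023.
- [LRKK26] M. Lee, A. Ramachandran, S. Kundu, T. Krishna. Polestar: Drift-aware cache calibration and token commitment for efficient inference of diffusion LLMs. arXiv:2607.14107.
- [LYZ+25] Z. Liu et al. dLLM-Cache: Accelerating diffusion large language models with adaptive caching. 2025.
- [MYFW25] X. Ma, R. Yu, G. Fang, X. Wang. dKV-Cache: The cache for diffusion language models. 2025.
- [NZY+25] S. Nie et al. Large language diffusion models. 2025.
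- [Ros19] B. Rossman. Criticality of regular formulas. CCC, 2019.
- [SAS+24] S. Sahoo et al. Simple and effective masked diffusion language models. NeurIPS, 2024.
- [SHT23] C. Sanford, D. Hsu, M. Telgarsky. Representational strengths and limitations of transformers. NeurIPS, 2023.
- [SNS+26] V. Singh et al. Fixed state, long reach: What a constant-size cache buys block diffusion at scale. arXiv:2609.11998.
- [STD+26] W. Sun et al. SPA-Cache: Singular proxies for adaptive caching in diffusion language models. arXiv:2602.02544.
- [SW23] Y. Syed, G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. ICML, 2023.
- [SXYY26] B. Saha, Y. Xu, C. Ye, H. Yu. On the computational hardness of transformers. arXiv:2603.11332.
- [Wil05] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. Theoretical Computer Science, 2005.
- [WSJ+26] X. Wu et al. BlockBatch: Multi-scale consensus decoding for efficient diffusion language model inference. arXiv:2605.29233.
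- [WZX+25] C. Wu et al. Fast-dLLM: Training-free acceleration of diffusion LLM by enabling KV cache and parallel decoding. 2025.
- [ZCM+25] K. Zheng et al. Masked diffusion models are secretly time-agnostic masked models and exploit inaccurate categorical sampling. ICLR, 2025.
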